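\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\graph}{graph}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remarktemp}{Remark}
\newenvironment{remark}{\begin{remarktemp}\upshape}{\hfill$\triangleleft$\end{remarktemp}}
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\triangleleft$\medskip}

\title{A Short Proof of the Marconi--Praly--Isidori Stabilization Theorem\\
for Non-Hyperbolic Zero Dynamics}
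\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Marconi, Praly and Isidori on
nonlinear systems coupled to a stable high-gain linear block of maximal relative degree. The
theorem assumes that the zero dynamics have an asymptotically stable compact set, which need not
be exponentially stable, and that the coupling term is locally exponentially reproducible. It
provides a {\em locally Lipschitz} output feedback which, for large gain, is asymptotically
stabilizing, semiglobally within the domain of attraction of the zero dynamics. We derive all its
conclusions from one differential inequality. No practical stability result, small-gain theorem
or $\omega$-limit set is needed.
\end{abstract}

\section{Introduction}

High-gain feedback has long been a basic tool for the semiglobal stabilization of nonlinear
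systems (see \cite{TP}, \cite{AK}). For a minimum-phase system a large gain gives practical
stability under mild conditions. Asymptotic stability usually requires two more: that the
attractor of the zero dynamics be exponentially stable, and that the term coupling these dynamics
to the output vanish on it. In \cite{SICON} both conditions were removed by means of an internal
model, at the price of a regulator which in general is only continuous. Marconi, Praly and Isidori
then showed, in the main result of \cite{MPI} (Theorem~1 there), that a {\em locally Lipschitz}
regulator exists if the coupling term is {\em locally exponentially reproducible}. Their proof
changes coordinates, invokes the high-gain theory of Teel and Praly and of Atassi and Khalil to
stabilize an enlarged attractor, and returns to the original attractor through an analysis of
$\omega$-limit sets.\footnote{Theorem numbers in \cite{MPI} and \cite{SICON}, and all comments on
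their proofs, refer to the arXiv versions.}

In this paper we prove the same theorem, for the same regulator, by a direct computation. In the
new coordinates the function $V+\eps\|y\|$, in which $V$ is a Lipschitz Lyapunov function of the
slow variables and $y$ is the fast variable, decays exponentially from time zero on a set which
contains all the initial conditions. Two choices of $V$ give all the claims. The only outside
facts used are elementary ones on differential equations and linear systems.

The theorem is stated in Section~\ref{SecFramework}. Section~\ref{SecDigression} explains the idea
of the proof and relates it to earlier work, and Section~\ref{SecApp} shows that stability of the
linear block can be dispensed with when its relative degree is maximal. The proof is in
Appendix~\ref{AppProof}, and the two auxiliary facts it uses are proved in Appendix~\ref{AppAux}.

\medskip\noindent
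{\bf Notation.} We write $|z|_\cS$ for the Euclidean distance from $z$ to $\cS$, and $\phi_F(t,z)$
for the flow of $\dot z=F(z)$. When a system evolves on a closed forward invariant set, all
topological notions are relative to that set. A compact set $\cS$ is LAS if it is Lyapunov stable
and its domain of attraction $\cD(\cS)$ is a neighborhood of it. It is LES if, for some positive
$d,N,\lambda$,
\begin{equation}\label{LES}
 |z|_\cS\le d\quad\Longrightarrow\quad |\phi_F(t,z)|_\cS\le Ne^{-\lambda t}|z|_\cS
 \qquad\forall\,t\ge0 .
\end{equation}
The symbols LAS($\cX$) and LES($\cX$) add the requirement $\cX\subset\cD(\cS)$. A locally Lipschitz
map is Lipschitz on each compact subset of its domain. In particular, if it vanishes on a compact
set $\cS$, then on each such subset its norm is at most a constant times $|\cdot|_\cS$.

\section{The framework and the theorem}\label{SecFramework}

Consider the system
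\begin{equation}\label{plant}
\begin{aligned}
 \dot x&=f(x,y) &&\qquad x\in\cC\subset\R^n\\
 \dot y&=\kappa Ay+B\,(q(x,y)+v) &&\qquad y\in\R^r\\
 y_m&=Cy
\end{aligned}
\end{equation}
with scalar control $v$, scalar measurement $y_m$ and design parameter $\kappa>0$. The maps $f$ and
$q$ are locally Lipschitz, and $\cC$ is a closed set which is forward invariant for the first
equation whatever the signal $y$. On the linear block we assume that
\begin{equation}\label{linear}
 A\ \mbox{is Hurwitz},\qquad b:=CA^{-1}B\neq0 .
\end{equation}

\begin{remark}\label{RemSetting}
This contains the setting of \cite{MPI}. There $f$ and $q$ are smooth, $x$ includes the state of an
exosystem evolving on a compact invariant set $W$, and $\cC$ is the product of $W$ and a Euclidean
space. The matrix $A$ is Hurwitz (see Section~3 of that paper), $(A,C)$ is observable, and
$(A,B,C)$ has relative degree $r$. The last two conditions imply that the equations
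\begin{equation}\label{nozero}
 Ay=B,\qquad Cy=0
\end{equation}
have no solution, and so that $b\ne0$. Indeed, a solution would also satisfy $CA^jy=CA^{j-1}B=0$
for $1\le j\le r-1$, whence $y=0$ and $B=0$.
\end{remark}

We look for a locally Lipschitz regulator
\begin{equation}\label{genreg}
 \dot\eta=\varphi_\kappa(\eta,y_m),\qquad v=\rho_\kappa(\eta,y_m),\qquad\eta\in\R^\nu .
\end{equation}
The assumption on the coupling term $q$ is the following one, introduced in \cite{MPI}.

\begin{definition}\label{DefLER}
Let $F$ be a vector field, $Q$ a scalar function and $\cA$ a compact set. The triplet $(F,Q,\cA)$
is {\em locally exponentially reproducible} (LER) if some compact set $\cR\supseteq\cA$ is LES for
$\dot x=F(x)$ and has the following property. For each bounded $\cZ\subset\cD(\cR)$ there are an
integer $\nu$ and locally Lipschitz maps $\varphi,\psi:\R^\nu\to\R^\nu$, $\gamma:\R^\nu\to\R$ and
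$T:\R^n\to\R^\nu$, the vector field $\psi$ being complete, such that
\begin{equation}\label{match}
 Q(x)+\gamma(T(x))=0\qquad\forall\,x\in\cR ,
\end{equation}
and such that the solutions $p=(x,\xi)$ of
\begin{equation}\label{cascade}
 \dot x=F(x),\qquad\dot\xi=\varphi(\xi)+\psi(\xi)Q(x)
\end{equation}
issued from $\cZ\times\R^\nu$ satisfy $|p(t)|_\cG\le\beta(t,|p(0)|_\cG)$. Here
$\cG=\graph T|_\cR=\{(x,T(x)):x\in\cR\}$, and $\beta$ is a class-$\mathcal{KL}$ function with
$\beta(t,s)\le Ne^{-\lambda t}s$ for $s\le d$, for some positive $d,N,\lambda$.
\end{definition}

We can now state the theorem, whose proof is given in Appendix~\ref{AppProof}.

\begin{theorem}[Marconi, Praly and Isidori]\label{Main}
Consider \eqref{plant} under \eqref{linear}. Let $\cA,\cX\subset\cC$ be compact sets such that
$\cA$ is LAS($\cX$) for $\dot x=f(x,0)$ and $(f(\cdot,0),q(\cdot,0),\cA)$ is LER. Then there are a
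locally Lipschitz regulator \eqref{genreg}, a compact set $\cR\supseteq\cA$ and a continuous map
$\tau:\cR\to\R^\nu$ with the following property. Given compact sets $\cN\subset\R^\nu$ and
$\cY\subset\R^r$, there is $\kappa^\star>0$ such that, for the closed loop with any
$\kappa\ge\kappa^\star$:
\begin{itemize}
\item[(i)] $\graph\tau\times\{0\}$ is LES($\cX\times\cN\times\cY$);
\item[(ii)] $\graph\tau|_\cA\times\{0\}$ is LAS($\cX\times\cN\times\cY$);
\item[(iii)] if $\cA$ is LES for $\dot x=f(x,0)$, then the set in (ii) is
LES($\cX\times\cN\times\cY$), so that one may take $\cR=\cA$.
\end{itemize}
\end{theorem}

\begin{remark}
With $(\varphi,\psi,\gamma)$ supplied by Definition~\ref{DefLER}, the regulator is
\begin{equation}\label{reg}
 \dot\eta=\varphi(\eta)-\psi(\eta)\,[\gamma(\eta)+\kappa b^{-1}y_m],\qquad v=\gamma(\eta).
\end{equation}
This is the regulator of \cite{MPI}, written without reference to a canonical form.
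\end{remark}

\section{A brief digression about the proof}\label{SecDigression}

A change of variables due to \cite{MPI} splits the closed loop into the fast state $y$ and a slow
state $p$, which obeys \eqref{cascade} up to an error of order $|y|$. From there on, \cite{MPI}
treats the three claims separately. Claim (i) is deduced from quoted high-gain theorems. Such
theorems are proved in stages: a converse Lyapunov theorem gives boundedness and practical
convergence, and a separate local analysis gives convergence (for $r=1$, see
\cite[Theorems 2--4]{SICON}). Claim (ii) is obtained by comparing the $\omega$-limit sets of the
closed loop with those of the zero dynamics. Claim (iii) rests on the assertion, not proved there,
that $\cR$ can be replaced by $\cA$ in Definition~\ref{DefLER} when $\cA$ is LES.

Here all of this is replaced by adding $\eps$ times the second of the inequalities
\[
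 \dot V\le-\mu V+L_1\|y\|,\qquad
 \tfrac{d}{dt}\|y\|\le-(a\kappa-L_1)\|y\|+L_0V
\]
to the first. Two observations make this sufficient.

The first is that $L_0$ can be fixed before $\eps$, because it only measures the residual coupling
$q+\gamma$ at $y=0$. A small $\eps$ then absorbs the term $L_0V$ and, at the same time, puts all
the initial conditions in one compact sublevel set of $V+\eps\|y\|$. The gain is chosen last. There
is thus no transient to be treated apart from the behavior near the attractor.

The second is that the computation only needs a proper, locally Lipschitz $V$ which decays
exponentially along \eqref{cascade} and dominates the residual coupling. These properties survive
if an exponentially decaying Lyapunov function of $\cA$ is added to $V$. Such a function exists
even when $\cA$ is merely LAS. It may be very flat near $\cA$, but this is harmless, since the
first summand already provides the domination. Claims (ii) and (iii) are therefore instances of the
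inequality which proves (i).

The ingredients are known. The function $V$ comes from Yoshizawa's supremum construction
\cite{Yoshizawa} (see the survey \cite{Kellett}), and a statement close to our
Proposition~\ref{PropLyap} is \cite[Theorem 4]{SICON}. Weighted sums of slow and fast Lyapunov
functions are classical in singular perturbations \cite{SK}, and fixing a sublevel set before the
gain is the method of \cite{TP}. A sum in which the fast variable enters through its norm is used,
for example, by Boker and Khalil \cite{BK}, after separate arguments have brought the state into a
thin invariant strip. What is added here is the way in which the two observations combine these
ingredients.

The argument also covers two points left aside in \cite{MPI}. It does not differentiate the flow of
$\psi$ with respect to the initial state, which may be impossible when $\psi$ is only locally
Lipschitz. Nor does it use the equality $\cD(\cR)=\cD(\cA)$, which the set $\cR$ of
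Definition~\ref{DefLER} need not satisfy (take $F(x)=x-x^3$, $Q=0$, $\cA=\{1\}$ and $\cR=[-1,1]$).

\section{Application to a linear block which is not stable}\label{SecApp}

The Hurwitz property is used in \cite{MPI}, but it is not listed with the other hypotheses on
$(A,B,C)$. The conclusions of Theorem~\ref{Main} remain true, with a larger regulator, if
\eqref{linear} is replaced by the sole assumption that $(A,B,C)$ has relative degree $r$.

Such a triplet is controllable and observable. Choose $K$ and $J$ with $A+BK$ and $A-JC$ Hurwitz,
and set
\[
 \dot{\hat y}=\kappa\,[(A+BK-JC)\hat y+Jy_m],\qquad v=\kappa K\hat y+v' .
\]
The vector $\bar y=(y,\hat y)$ satisfies $\dot{\bar y}=\kappa\bar A\bar y+\bar B(q+v')$, with
$\bar A$ Hurwitz and $\bar B=(B,0)$. Write $\bar A^{-1}\bar B=(y^\circ,\hat y^\circ)$, so that
$Ay^\circ+BK\hat y^\circ=B$. Since \eqref{nozero} has no solution, $(Cy^\circ,\hat y^\circ)\ne0$.
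Hence one of the available signals $y_m,\hat y_1,\dots,\hat y_r$ is an output $\bar C\bar y$ with
$\bar C\bar A^{-1}\bar B\neq0$, and Theorem~\ref{Main} applies to the extended plant. It remains to
count $\hat y$ among the states of the regulator and to replace $\tau$ by $(\tau,0)$.

\appendix

\section{Proof of Theorem \ref{Main}}\label{AppProof}

Let $\cR$ be as in Definition~\ref{DefLER}, and note that $\cX\subset\cD(\cA)\subset\cD(\cR)$. Take
for $\cZ$ the union of $\cX$ and a compact neighborhood of $\cR$ in $\cD(\cR)$. With the
corresponding $(\varphi,\psi,\gamma,T)$, put $\tau=T|_\cR$ and use the regulator \eqref{reg}. Write
\eqref{cascade}, with $F=f(\cdot,0)$ and $Q=q(\cdot,0)$, as $\dot p=M(p)$. For this system
$\cG=\graph\tau$ is LES, and $\cD(\cG)\supset\cX\times\R^\nu$.

\medskip\noindent
{\em Coordinates.} The scalar $\sigma=b^{-1}CA^{-1}y$ satisfies
$\dot\sigma=\kappa b^{-1}y_m+q(x,y)+\gamma(\eta)$, so that
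\begin{equation}\label{etadot}
 \dot\eta+\psi(\eta)\dot\sigma=\varphi(\eta)+\psi(\eta)q(x,y).
\end{equation}
Let $\chi=\phi_\psi(\sigma,\eta)$ and $p=(x,\chi)$. Since $\psi$ is complete,
$(x,\eta,y)\mapsto(p,y)$ is a bijection of the state space. It is locally Lipschitz together with
its inverse, does not depend on $\kappa$, and is the identity on $\{y=0\}$. It is therefore enough
to prove (i)--(iii) in the coordinates $(p,y)$, with $\cX\times\cN\times\cY$ replaced by its image
$\cI$, a compact subset of $\cX\times\R^\nu\times\cY$.

On a compact set of states, $|\sigma|$ and $|\chi-\eta|$ are bounded by a multiple of $|y|$. By
Proposition~\ref{PropFlow}, so is the difference between $\dot\chi$ and the right-hand side of
\eqref{etadot}. Hence, at almost all times at which a solution is in that set,
\begin{equation}\label{pert}
 |\dot p-M(p)|\le L|y|,\qquad
 \big|\dot y-\kappa Ay-B\,(q(x,0)+\gamma(\chi))\big|\le L|y| ,
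\end{equation}
where $L$ depends on the set but not on $\kappa$.

\medskip\noindent
{\em Lyapunov functions.} Proposition~\ref{PropLyap} gives a function $V_\cG\ge|\cdot|_\cG$ for the
set $\cG$ and the system $\dot p=M(p)$, and a function $V_\cA$ for $\cA$ and $\dot x=f(x,0)$. Let
$V$ be either of
\[
 V_\cG(p),\qquad V_\cG(p)+V_\cA(x).
\]
Its zero set $\cS$ is $\graph\tau$ in the first case and $\graph\tau|_\cA$ in the second. In both
cases $V$ is locally Lipschitz on an open set containing $\cX\times\R^\nu$, has compact sublevel
sets, and satisfies, for some $\mu>0$,
\begin{equation}\label{Vprop}
 V(p)\ge|p|_\cG,\qquad V(\phi_M(t,p))\le e^{-\mu t}V(p)\quad\forall\,t\ge0 .
\end{equation}
Let $\|y\|=(y^{\rm T}Py)^{1/2}$, where $PA+A^{\rm T}P=-I$. Then $\|e^{At}y\|\le e^{-at}\|y\|$ for
some $a>0$ and all $t\ge0$.

\medskip\noindent
{\em The inequality.} Fix $c>\max_\cI V$. By \eqref{match}, $q(x,0)+\gamma(\chi)$ vanishes on
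$\cG$. Thus, by \eqref{Vprop}, there is $L_0$ with
\begin{equation}\label{L0}
 \|B\,(q(x,0)+\gamma(\chi))\|\le L_0V(p)\qquad\mbox{on }\{V\le c\}.
\end{equation}
Define
\[
 U(p,y)=V(p)+\eps\|y\| ,
\]
with $\eps>0$ so small that $\eps L_0\le\mu/2$ and $U<c$ on $\cI$. The set $\Omega=\{U\le c\}$ is
compact and does not depend on $\kappa$. Let $\ell$ be a Lipschitz constant of $V$ on
$\{V\le c+1\}$.

As long as a solution is in $\Omega$, the functions $p$, $V(p)$ and $\|y\|$ are Lipschitz in time.
For almost every such $t$, as $h\downarrow0$,
\begin{align*}
 V(p(t+h))&\le V(\phi_M(h,p(t)))+h\,\ell\,|\dot p(t)-M(p(t))|+o(h),\\
 \|y(t+h)\|&\le\|e^{\kappa Ah}y(t)\|+h\,\|\dot y(t)-\kappa Ay(t)\|+o(h).
\end{align*}
With \eqref{pert}--\eqref{L0} this gives, almost everywhere,
\[
 \dot V\le-\mu V+L_1\|y\|,\qquad
 \tfrac{d}{dt}\|y\|\le-(a\kappa-L_1)\|y\|+L_0V ,
\]
with $L_1$ independent of $\kappa$. Therefore, for
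$\kappa\ge\kappa^\star:=(\mu/2+L_1+L_1/\eps)/a$,
\[
 \dot U\le-(\mu-\eps L_0)\,V-(a\kappa-L_1-L_1/\eps)\,\eps\|y\|\le-\frac{\mu}{2}\,U .
\]
A solution starting in $\{U<c\}$ thus never reaches the level $c$. It stays in the compact set
$\Omega$, exists for all $t\ge0$, and satisfies
\begin{equation}\label{decay}
 U(t)\le e^{-\mu t/2}\,U(0).
\end{equation}
We take for $\kappa^\star$ the larger of the values given by the two choices of $V$.

\medskip\noindent
{\em The three claims.} The function $U$ is Lipschitz on the compact set $\Omega$ and vanishes
exactly on $\cS\times\{0\}$. The open set $\{U<c\}$ contains $\cS\times\{0\}$ and $\cI$. So
\eqref{decay} shows that $\cS\times\{0\}$ is LAS($\cI$). For $V=V_\cG+V_\cA$ this is (ii).

If in addition $|p|_\cS\le L_2V(p)$ on $\{V\le c\}$ for some $L_2$, then on $\Omega$ the function
$U$ lies between two positive multiples of the distance from $\cS\times\{0\}$, and \eqref{decay}
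shows that this set is LES($\cI$). For $V=V_\cG$ the condition holds with $L_2=1$, which proves
(i).

Finally, if $\cA$ is LES, we take $V_\cA\ge|\cdot|_\cA$, as Proposition~\ref{PropLyap} allows, and
$V=V_\cG+V_\cA$. Let $\bar x$ be a point of $\cA$ nearest to $x$. Since $T$ is locally Lipschitz
and $\chi-T(x)$ vanishes on $\cG$, on $\{V\le c\}$ we have
\[
 |p|_\cS\le|x-\bar x|+|T(x)-T(\bar x)|+|\chi-T(x)|\le L_2\,(|x|_\cA+|p|_\cG)\le L_2V(p)
\]
for some $L_2$. This proves (iii). \hfill$\triangleleft$

\section{Auxiliary results}\label{AppAux}

The first result is classical (see Section~\ref{SecDigression}). It is proved here to keep the
argument self-contained.

\begin{proposition}\label{PropLyap}
Let $\dot z=F(z)$ be a locally Lipschitz system on a closed forward invariant set, and let $\cS$ be
a compact LAS set. Then $\cD(\cS)$ is open, and there are $\mu>0$ and a locally Lipschitz function
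$V:\cD(\cS)\to[0,\infty)$, with compact sublevel sets and zero set $\cS$, such that
\begin{equation}\label{Vdecay}
 V(\phi_F(t,z))\le e^{-\mu t}V(z)\qquad\forall\,t\ge0 .
\end{equation}
If $\cS$ is LES, one can also have $V\ge|\cdot|_\cS$.
\end{proposition}

\begin{proof}
By stability and continuous dependence on initial conditions, $\cS$ is forward invariant,
$\cD(\cS)$ is open, and the convergence to $\cS$ is uniform on compact subsets of $\cD(\cS)$. Fix
$\delta_0>0$ with $\{|z|_\cS\le2\delta_0\}\subset\cD(\cS)$. Take $\mu=\lambda/2$ if \eqref{LES}
holds and $\mu=1$ otherwise. For $z\in\cD(\cS)$ set
\[
 V_\delta(z)=\sup_{t\ge0}\;e^{\mu t}\max\{|\phi_F(t,z)|_\cS-\delta,\,0\},
\]
where $0<\delta\le\delta_0$, the value $\delta=0$ being also allowed in the LES case. This function
vanishes on $\cS$, is at least $|z|_\cS-\delta$, and satisfies \eqref{Vdecay} by a shift of time.

The set $\{V_\delta\le c\}$ consists of all the states whose solution obeys
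$|\phi_F(t,z)|_\cS\le\delta+ce^{-\mu t}$ as long as it exists, because such a solution is forward
complete and enters $\{|z|_\cS\le2\delta_0\}$. This set is bounded, and it is closed by continuous
dependence. Hence it is compact.

On a compact subset of $\cD(\cS)$ the supremum can be restricted to a fixed bounded interval of
time. For $\delta>0$ this follows from uniform convergence. For $\delta=0$, choose $t_0$ with
$|\phi_F(t_0,z)|_\cS\le d$ on that subset. By \eqref{LES}, the term of time $t_0+s$ is at most
$Ne^{-\mu s}$ times the term of time $t_0$, so that large values of $s$ can be discarded. On a
bounded interval of time the terms have a common Lipschitz constant, by Gronwall's lemma. Thus
$V_\delta$ is finite and locally Lipschitz.

In the LES case take $V=V_0$. Otherwise take $V=\sum_{k\ge1}\alpha_kV_{\delta_0/k}$, with
$\alpha_k>0$ so small that, on the compact set $\{V_{\delta_0}\le k\}$, both the $k$th term and its
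Lipschitz constant are at most $2^{-k}$. The interiors of these sets increase to $\cD(\cS)$, so $V$
is locally Lipschitz. It satisfies \eqref{Vdecay} and vanishes exactly on $\cS$, and its sublevel
sets are compact because $V\ge\alpha_1V_{\delta_0}$.
\end{proof}

The second result takes the place of the chain rule for $\chi=\phi_\psi(\sigma,\eta)$. It is
trivial when $\psi$ is constant, since then $\chi=\eta+\psi\sigma$.

\begin{proposition}\label{PropFlow}
Let $\psi$ be a complete, locally Lipschitz vector field and let $c>0$. There is $L$ with the
following property. If $\eta(t)$ and $\sigma(t)$ are $C^1$ functions and
$g=\dot\eta+\psi(\eta)\dot\sigma$, then the locally Lipschitz function
$\chi=\phi_\psi(\sigma,\eta)$ satisfies
\[
 |\dot\chi-g|\le L\,|\sigma|\,|g|
\]
at almost every time at which $|\eta|\le c$ and $|\sigma|\le c$.
\end{proposition}

\begin{proof}
Let $L$ be a Lipschitz constant of $\psi\circ\phi_\psi$ on
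$\{(u,\zeta):|u|\le c,\ |\zeta|\le c+1\}$. Fix a time $t$ as in the statement at which $\dot\chi$
exists, and omit the argument $t$. Put $\eta_h=\phi_\psi(\sigma(t+h)-\sigma,\eta(t+h))$, so that
$\chi(t+h)=\phi_\psi(\sigma,\eta_h)$. The identity
\[
 \phi_\psi(s,\zeta)=\zeta+\int_0^s\psi(\phi_\psi(u,\zeta))\,du
\]
gives first $\eta_h=\eta+hg+o(h)$. Applied with $s=\sigma$ to $\zeta=\eta_h$ and to $\zeta=\eta$,
it then gives, for small $h$,
\[
 |\chi(t+h)-\chi-(\eta_h-\eta)|\le L\,|\sigma|\,|\eta_h-\eta| .
\]
Divide by $h>0$ and let $h\to0$.
\end{proof}

\end{document}
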